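\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\J}{\mathcal J}
\newcommand{\eb}{\bar\varepsilon_B}
\newcommand{\dET}{\delta_{\mathrm{ET}}}

\begin{document}

\title{A Short Proof of Practical Fixed-Time Stability for Event-Triggered Integral Reinforcement Learning on a Compact Operating Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Vu, Bach, and Doan on practical fixed-time stability of event-triggered integral reinforcement learning. The hypotheses are theirs: the state remains in a compact set, the recorded regressors span the weight space, and the ideal weight has a bounded Bellman residual. The original proof extracts dissipation from a moving-window integral in the Lyapunov functional. This step is shown to be unnecessary, and the theorem follows by adding pointwise estimates. The controller, functional, decay coefficients, and settling-time bound are unchanged, while the residual constant is replaced by one that does not depend on the trajectory. The same estimates give a residual set that shrinks to the origin as the approximation errors and triggering tolerances vanish.
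\end{abstract}

\section{Introduction}

A learning controller that acts over a network must cope with an unknown plant, a limited number of transmissions, and often a deadline. Fixed-time stability expresses the last requirement through a settling-time bound common to all initial conditions \cite{Polyakov}. Its practical version asks only that a residual set be reached within such a time \cite{Jiang}. Event-triggered control saves transmissions by letting the sampling error consume a fraction of the Lyapunov decay \cite{Tabuada}.

Integral reinforcement learning (IRL) fits a value function to Bellman relations integrated along measured trajectories. Modares \emph{et al.} used recorded data in IRL to relax persistent excitation \cite{Modares}. Kokolakis \emph{et al.} obtained predefined-time learning from recorded data for known dynamics \cite{Kokolakis}. Vu \emph{et al.} joined drift identification, inverse-optimal design, a two-power critic, and event triggering, and proved practical fixed-time stability of the resulting loop on a compact set \cite[Theorem~2]{Source}. That theorem is the subject of this paper. Later work treats online identification \cite{VuFixed}, safety constraints \cite{VuSafe}, and multi-agent systems \cite{VuMAS}. These papers concern other closed loops, and we know of no second proof of the event-triggered theorem.

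The functional in \cite{Source} is the sum of a state term, its integral over a moving window, and a critic term. The proof there obtains two-power dissipation for each summand. For the window, this takes an interpolation lemma from \cite{VuDoan}, a bound on the derivative of the state term, Jensen's inequality, a splitting at the latest event, and suprema over past critic and sampling errors. The three summands are then recombined power by power.

The present proof rests on the observation that the window integral is bounded and grows no faster than the current state term. Only the critic term can be unbounded, so a single comparison of leading coefficients suffices. First, the critic estimate is derived from the monotonicity of the update nonlinearity. Second, the theorem is obtained by adding pointwise estimates, with none of the steps just listed and no lemma from \cite{Source} or \cite{VuDoan}. Third, the size of the residual is examined. The statement in \cite{Source} leaves this constant unspecified. Our value is uniform over trajectories but is not always smaller than the one in the original proof, so Section~\ref{sec:size} also gives a short derivation of that value.

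\section{Problem Formulation and Learned Policy}

\subsection{Problem Formulation}

The plant, controller, and triggering rule below are all taken from \cite{Source}. The plant is
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
\end{equation}
with $f$ unknown. The design uses an identified drift $\hat f$, a desired value function $V$, a critic basis $\phi$ with Jacobian $\nabla\phi$, and a matrix $R=R^\top\succ0$.

\begin{assumption}[Regularity and feasibility]\label{as:plant}
The set $\Omega$ is a compact neighborhood of the origin. On $\Omega$, the maps $f,g,\hat f$ are continuous, $V$ and $\phi$ are continuously differentiable, $V$ is positive definite, and $D:=\nabla V^\top gR^{-1}g^\top\nabla V$ is positive for $x\ne0$.
\end{assumption}

In \cite{Source}, $\hat f$ is a least-squares combination of continuously differentiable functions, so it is continuous. Nothing else about the identifier is needed.

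As in \cite{Source}, the analysis takes place in $\Omega$, and invariance of $\Omega$ is not asserted. Every statement concerns a locally absolutely continuous solution for as long as it exists and $x$ stays in $\Omega$. The window has length $T>0$ and is initialized by a continuous segment $x:[-T,0]\to\Omega$. Differential inequalities hold almost everywhere.

For $P(s)=p_1s^{\theta_1}+p_2s^{\theta_2}$ with $p_1,p_2>0$ and $0<\theta_1<1<\theta_2$, write
\[
T_P:=\frac1{p_1(1-\theta_1)}+\frac1{p_2(\theta_2-1)}.
\]
The following comparison argument is standard \cite{Polyakov,Jiang}.

\begin{lemma}[Fixed-time comparison]\label{lem:comp}
Let $y\ge0$ be locally absolutely continuous with $\dot y\le-P(y)+\Delta$ for $t\ge t_*$, where $\Delta\ge0$. For every $\chi\in(0,1)$,
\[
P(y(t))\le\Delta/\chi\quad\text{for }t\ge t_*+T_P/(1-\chi).
\]
If $\Delta=0$, then $y(t)=0$ for $t\ge t_*+T_P$.
\end{lemma}

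\begin{proof}
Wherever $P(y)>\Delta/\chi$, one has $\dot y\le-(1-\chi)P(y)<0$, so this region cannot be entered from outside. If $y(t)$ lies in it, then $y$ does so on all of $[t_*,t]$, and
\[
(1-\chi)(t-t_*)\le\int_{y(t)}^{y(t_*)}\frac{ds}{P(s)}<T_P.
\]
The last bound uses $P\ge p_1s^{\theta_1}$ on $(0,1)$ and $P\ge p_2s^{\theta_2}$ on $(1,\infty)$. For $\Delta=0$, let $\chi\downarrow0$.
\end{proof}

\subsection{Inverse-Optimal and Learned Policies}

Fix $a,b>0$ and $0<\gamma_1<1<\gamma_2$, and put
\[
h(s):=as^{\gamma_1}+bs^{\gamma_2},\quad
\mu:=\tfrac{\gamma_1+1}2,\quad \nu:=\tfrac{\gamma_2+1}2.
\]
The cross term of the inverse-optimal cost has the coefficient
\[
L_1^\top:=\Big(\frac{2[\nabla V^\top\hat f+h(V)]}{D}-1\Big)g^\top\nabla V,
\]
with $L_1(0):=0$. The nominal and learned policies are
\begin{align*}
u_c(x)&:=-\tfrac12R^{-1}(L_1^\top+g^\top\nabla V),\\
\hat u(x,\hat W)&:=-\tfrac12R^{-1}(L_1^\top+g^\top\nabla\phi^\top\hat W).
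\end{align*}
Substitution gives $\nabla V^\top(\hat f+gu_c)=-h(V)$ on $\Omega$. At the origin this holds because $\nabla V(0)=0$.

Let $W^*$ be the ideal critic weight and $\Gamma=\Gamma^\top\succ0$ the learning gain. Set $\tilde W:=\hat W-W^*$ and $V_W:=\frac12\tilde W^\top\Gamma^{-1}\tilde W$. Write the applied input as $u=\hat u(x,\hat W)+e_u$, and let $q:=\frac12gR^{-1}g^\top\nabla V$. Then
\begin{align*}
\dot V={}&-h(V)+\nabla V^\top(f-\hat f)\\
&-q^\top(\nabla\phi^\top\hat W-\nabla V)+\nabla V^\top ge_u.
\end{align*}
By compactness, there are constants
\begin{align*}
d&\ge\max_\Omega\big|\nabla V^\top(f-\hat f)-q^\top(\nabla\phi^\top W^*-\nabla V)\big|,\\
c&\ge\sqrt{2\lambda_{\max}(\Gamma)}\,\max_\Omega\|\nabla\phi\,q\|,\qquad
\bar G\ge\max_\Omega\|g^\top\nabla V\|.
\end{align*}
Here $d$ measures the approximation errors, and one may take $d=0$ if $\hat f=f$ and $V=W^{*\top}\phi$. Since $\|\tilde W\|^2\le2\lambda_{\max}(\Gamma)V_W$,
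\begin{equation}\label{eq:state}
\dot V\le-h(V)+d+c\sqrt{V_W}+\bar G\|e_u\|.
\end{equation}

\section{Fixed-Time Analysis of the Learning Loop}

\subsection{Critic Learning With Experience Replay}

Let $\omega_j$ and $r_j$ denote the normalized integral regressors and costs of \cite{Source}. The index $j=0$ refers to the current window and $j=1,\dots,M$ to the recorded ones. Normalization gives $\|\omega_j\|\le\frac12$. With $k_1,k_2>0$ and $\operatorname{sig}^\gamma(s):=|s|^\gamma\operatorname{sgn}s$, the update law is
\begin{equation}\label{eq:update}
\begin{aligned}
\dot{\hat W}&=-\Gamma\sum_{j=0}^M\omega_j\,\psi(\omega_j^\top\hat W+r_j),\\
\psi&:=k_1\operatorname{sig}^{\gamma_1}+k_2\operatorname{sig}^{\gamma_2}.
\end{aligned}
\end{equation}
The next assumption restates \cite[(20), (22), (23)]{Source}.

\begin{assumption}[Informative data and bounded residual]\label{as:data}
There are $\alpha>0$ and $\eb\ge0$ such that $\sum_{j=1}^M\omega_j\omega_j^\top\succeq\alpha I$ and, at all times, $|\omega_j^\top W^*+r_j|\le\eb$ for $0\le j\le M$.
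\end{assumption}

The following result is \cite[Theorem~1]{Source}, with decay coefficients twice as large and a different residual constant. A reduction to a scalar signed-power inequality also appears in \cite{VuMAS}.

\begin{theorem}[Practical fixed-time critic convergence]\label{th:critic}
Under Assumption~\ref{as:data}, the law \eqref{eq:update} gives
\begin{equation}\label{eq:critic}
\dot V_W\le-H(V_W)+\Delta_W,
\end{equation}
where $H(w):=C_{W1}w^\mu+C_{W2}w^\nu$ and
\begin{gather*}
C_{W1}:=2^{-\gamma_1}k_1\kappa^\mu,\qquad
C_{W2}:=2^{-\gamma_2}k_2M^{1-\nu}\kappa^\nu,\\
\kappa:=2\alpha\lambda_{\min}(\Gamma),\qquad
\Delta_W:=2(M+1)\eb\psi(\eb).
\end{gather*}
Hence $H(V_W)\le\Delta_W/\chi$ for $t\ge T_H/(1-\chi)$, $0<\chi<1$.
\end{theorem}

\begin{proof}
Put $s_j:=|\omega_j^\top\tilde W|$. Because $\psi$ is odd and increasing,
\[
\dot V_W\le-\sum_{j=0}^Ms_j\psi(s_j-\eb).
\]
For every $s\ge0$,
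\begin{equation}\label{eq:scalar}
s\,[\psi(s/2)-\psi(s-\eb)]\le2\eb\psi(\eb).
\end{equation}
Indeed, the bracket is at most $2\psi(\eb)$ for $s\le\eb$, at most $\psi(\eb)$ for $\eb\le s\le2\eb$, and nonpositive for $s\ge2\eb$. Applying \eqref{eq:scalar} and dropping $-s_0\psi(s_0/2)$ gives
\[
\dot V_W\le\Delta_W-\sum_{j=1}^M\big(2^{-\gamma_1}k_1s_j^{2\mu}+2^{-\gamma_2}k_2s_j^{2\nu}\big).
\]
Now $Z:=\sum_{j=1}^Ms_j^2\ge\alpha\|\tilde W\|^2\ge\kappa V_W$. Subadditivity gives $\sum s_j^{2\mu}\ge Z^\mu$, and convexity gives $\sum s_j^{2\nu}\ge M^{1-\nu}Z^\nu$. This proves \eqref{eq:critic}, and Lemma~\ref{lem:comp} gives the last assertion.
\end{proof}

\subsection{Event Triggering and Composite Stability}

Fix $\eta,C_1,C_2,\dET,\lambda_W>0$ and $\sigma\in(0,1)$. Define
\begin{gather*}
F(s):=C_1s^\mu+C_2s^\nu,\qquad
I_V(t):=\int_{t-T}^tV(x(\tau))\,d\tau,\\
\J_x:=V+\eta I_V,\qquad \J:=\J_x+\lambda_WV_W.
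\end{gather*}
Starting from $t_0=0$, the input is held at $\hat u(x(t_k),\hat W(t_k))$ on $[t_k,t_{k+1})$, where
\begin{equation}\label{eq:rule}
\begin{aligned}
t_{k+1}&:=\inf\{t>t_k:\Xi_u(t)\ge\sigma F(\J_x(t))+\dET\},\\
\Xi_u(t)&:=\bar G\|e_u(t)\|+\eta\bar G\Big[(t-t_k)\!\int_{t_k}^t\!\|e_u\|^2d\tau\Big]^{1/2}.
\end{aligned}
\end{equation}
Between events, therefore,
\begin{equation}\label{eq:trigger}
\bar G\|e_u\|\le\Xi_u\le\sigma F(\J_x)+\dET\le\sigma F(\J)+\dET.
\end{equation}

Let $V_\Omega:=\max_\Omega V$, and let $\Delta_0$ be the supremum of
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(v,w):={}&F(v+\eta TV_\Omega+\lambda_Ww)+\eta v+c\sqrt w\\
&-h(v)-\lambda_WH(w)
\end{aligned}
\end{equation}
over $0\le v\le V_\Omega$ and $w\ge0$. The only relation required among the gains is
\begin{equation}\label{eq:gain}
C_2\lambda_W^{\nu-1}<C_{W2}.
\end{equation}
Every choice of $C_1,C_2,\lambda_W$ made in \cite{Source} satisfies it; see \eqref{eq:old}. Moreover, $\lambda_W$ does not enter the controller, so \eqref{eq:gain} can be met for any triggering gains by taking $\lambda_W$ small.

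\begin{theorem}[Practical fixed-time stability]\label{th:main}
Let Assumptions~\ref{as:plant} and~\ref{as:data} and condition \eqref{eq:gain} hold. Then
\[
\Delta_T:=\Delta_0+d+\lambda_W\Delta_W+\dET
\]
is finite and nonnegative. Under \eqref{eq:update} and \eqref{eq:rule}, every solution with $x$ in $\Omega$ satisfies
\begin{equation}\label{eq:main}
\dot\J\le-(1-\sigma)C_1\J^\mu-(1-\sigma)C_2\J^\nu+\Delta_T.
\end{equation}
For $0<\chi<1$ and all initial data,
\begin{equation}\label{eq:set}
F(\J(t))\le\frac{\Delta_T}{\chi(1-\sigma)}
\quad\text{for }t\ge\frac{T_F}{(1-\chi)(1-\sigma)}.
\end{equation}
If \eqref{eq:main} holds with zero residual, then $\J(t)=0$ for $t\ge T_F/(1-\sigma)$.
\end{theorem}

\begin{proof}
As $w\to\infty$, uniformly in $v\in[0,V_\Omega]$,
\[
\Phi(v,w)=\lambda_W\big(C_2\lambda_W^{\nu-1}-C_{W2}\big)w^\nu+o(w^\nu),
\]
which tends to $-\infty$ by \eqref{eq:gain}. Since $\Phi$ is continuous and $\Phi(0,0)\ge0$, one has $0\le\Delta_0<\infty$.

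The window integral obeys
\[
\dot I_V=V(x(t))-V(x(t-T))\le V,\qquad I_V\le TV_\Omega.
\]
The first bound, with \eqref{eq:state}, \eqref{eq:critic}, and \eqref{eq:trigger}, gives
\begin{align*}
\dot\J-\sigma F(\J)\le{}&\eta V+c\sqrt{V_W}-h(V)-\lambda_WH(V_W)\\
&+d+\lambda_W\Delta_W+\dET.
\end{align*}
The second gives $F(\J)\le F(V+\eta TV_\Omega+\lambda_WV_W)$. Adding the two inequalities yields
\[
\dot\J+(1-\sigma)F(\J)\le\Phi(V,V_W)+d+\lambda_W\Delta_W+\dET.
\]
The right side is at most $\Delta_T$, which proves \eqref{eq:main}. The remaining assertions are Lemma~\ref{lem:comp} with $P=(1-\sigma)F$.
\end{proof}

This completes the proof of \cite[Theorem~2]{Source}. Both there and here $\Delta_T\ge\dET>0$, so the last clause is conditional.

When $\eta TV_\Omega$ is large, \eqref{eq:set} may say little about the state. A bound that can be made small for any $\eta$ and $T$ follows by using \eqref{eq:critic} and \eqref{eq:state} in succession. The idea of allotting separate horizons to the critic and the state also occurs in \cite{VuDoan,VuFixed}.

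\begin{corollary}[Vanishing residual set]\label{cor:small}
In the setting of Theorem~\ref{th:main}, let $w_*:=H^{-1}(\Delta_W/\chi)$. For $t\ge(T_H+T_h)/(1-\chi)$, one has $V_W\le w_*$ and
\begin{equation}\label{eq:small}
\chi h(V)\le d+c\sqrt{w_*}+\dET+\sigma F\big((1+\eta T)V_\Omega\big).
\end{equation}
With the other constants fixed, this set shrinks to $(x,\tilde W)=(0,0)$ as $d,\eb,\dET,\sigma\to0$, and the time bound does not change. If $d=\eb=0$ and the input is instead updated continuously, then $x=0$ and $\tilde W=0$ for $t\ge T_H+T_h$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:critic} gives $V_W\le w_*$ from time $T_H/(1-\chi)$ on. Since $\J_x\le(1+\eta T)V_\Omega$, \eqref{eq:state} and \eqref{eq:trigger} then bound $\dot V+h(V)$ by the right side of \eqref{eq:small}. Apply Lemma~\ref{lem:comp} with $P=h$. The sublevel sets of $V$ shrink to the origin because $V$ is positive definite and $\Omega$ is compact. In the last case $e_u=0$, and both applications of the lemma have $\Delta=0$.
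\end{proof}

The residual constructed in \cite{Source}, by contrast, is at least $b$ however small the errors are. For completeness, we also reprove the exclusion of Zeno behavior given there.

\begin{lemma}[Positive inter-event times]
In the setting of Theorem~\ref{th:main}, suppose that $\hat u$ is continuous. Then the inter-event times have a positive lower bound, which is uniform over bounded sets of initial weights.
\end{lemma}

\begin{proof}
By \eqref{eq:critic}, $V_W\le\max\{V_W(0),H^{-1}(\Delta_W)\}$. Thus $(x,\hat W)$ stays in a compact set, and $u$, $\dot x$, and $\dot{\hat W}$ are bounded. Uniform continuity of $\hat u$ on that set gives $\tau_*\in(0,1]$, independent of $k$, such that $(1+\eta)\bar G\|e_u(t)\|\le\dET/2$ while $t-t_k\le\tau_*$. During this time $\Xi_u\le\dET/2$, so no event occurs.
\end{proof}

\subsection{Comparison With the Original Residual}\label{sec:size}

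Nothing in this subsection is needed to prove Theorem~\ref{th:main}. Its purpose is to relate $\Delta_T$ to the value produced by the original proof.

Some window contribution is unavoidable if the initial segment is arbitrary. Indeed, if $x(-T)=x(0)=0$ and $\tilde W(0)=0$, then $\dot\J(0^+)=0$, so \eqref{eq:main} forces $\Delta_T\ge(1-\sigma)F(\eta I_V(0))$.

Take $c$ to be the constant $c_W$ of \cite{Source}. The gains selected there satisfy
\begin{equation}\label{eq:old}
\begin{aligned}
C_1&\le\min\Big\{aV_\Omega^{\mu-1},\ a\rho\eta^{1-\mu},\ \frac{\lambda_WC_{W1}-c}{\lambda_W^\mu}\Big\},\\
C_2&\le\min\Big\{\frac b{4^{\nu-1}},\ \frac{bT^{1-\gamma_2}}{(4\eta)^{\nu-1}},\ \frac{\lambda_WC_{W2}-c}{2^{\nu-1}\lambda_W^\nu}\Big\}.
\end{aligned}
\end{equation}
Here $\rho=\max\{4L_V,16\bar I/T^2\}^{\mu-1}$, where $L_V,\bar I>0$ are assumed bounds on $|\dot V|$ and $I_V$. The last entry in \eqref{eq:old} implies \eqref{eq:gain}. Put
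\begin{align*}
Q(i)&:=a\rho i^\mu+bT^{1-\gamma_2}i^\nu,\\
\Delta_1&:=b+c+d+\lambda_W\Delta_W+\dET.
\end{align*}
Along a given solution, also put
\begin{align*}
S_W&:=\sup_{t\ge T}\int_{t-T}^t\sqrt{V_W}\,d\tau,\\
\Delta_{\rm hist}&:=\eta\bar G\sup_{t\ge T}\int_{t-T}^{\max\{t-T,t_k\}}\|e_u\|\,d\tau,
\end{align*}
where $t_k$ is the latest event up to time $t$.

\begin{proposition}[Residuals for the original gains]\label{prop:old}
In the setting of Theorem~\ref{th:main}, suppose that \eqref{eq:old} holds. Then
\begin{equation}\label{eq:closed}
\Delta_T\le\Delta_1+\eta\,[V_\Omega+Q(TV_\Omega)].
\end{equation}
Along a solution with $|\dot V|\le L_V$ and $I_V\le\bar I$, inequality \eqref{eq:main} also holds for $t\ge T$ with the residual
\begin{equation}\label{eq:oldres}
\Delta_1+\eta\,[Td+bT^{1-\gamma_2}+cS_W]+\Delta_{\rm hist}.
\end{equation}
\end{proposition}

\begin{proof}
Let $0\le v\le V_\Omega$ and $i,w\ge0$. Use subadditivity of $s^\mu$, and apply $(r+s)^\nu\le2^{\nu-1}(r^\nu+s^\nu)$ twice. By \eqref{eq:old},
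\begin{align}
&F(v+\eta i+\lambda_Ww)-\eta Q(i)-\lambda_WH(w)\notag\\
&\qquad\le aV_\Omega^{\mu-1}v^\mu+bv^\nu-cw^\nu\notag\\
&\qquad\le h(v)+b+c-c\sqrt w.\label{eq:split}
\end{align}
The last step uses $V_\Omega^{\mu-1}v^\mu\le v^{\gamma_1}$, $v^\nu\le1+v^{\gamma_2}$, and $\sqrt w\le1+w^\nu$. Taking $i=TV_\Omega$ proves \eqref{eq:closed}.

The second assertion follows the route of \cite{Source}, with the cited window lemma replaced by the classical argument for one-dimensional interpolation inequalities \cite{Nagy}. All integrals and extrema below are over $[t-T,t]$. Let $S:=\int V^{\gamma_1}$ and $K:=2L_V+\bar I/T^2$. Since $2\mu=1+\gamma_1$,
\[
\min V^{2\mu}\le\frac{\bar I}{T}\cdot\frac ST,\qquad
\Big|\frac{d}{d\tau}V^{2\mu}\Big|\le2L_VV^{\gamma_1}.
\]
Hence $\max V^{2\mu}\le KS$. From $I_V\le(\max V)^{2-2\mu}S$ we get $I_V^\mu\le K^{1-\mu}S\le S/\rho$. Jensen's inequality gives $T^{1-\gamma_2}I_V^\nu\le T^{1-\gamma_2}+\int V^{\gamma_2}$. Thus $Q(I_V)\le bT^{1-\gamma_2}+\int h(V)$, and integrating \eqref{eq:state} yields
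\[
\dot I_V+Q(I_V)\le Td+bT^{1-\gamma_2}+cS_W+\bar G\int\|e_u\|.
\]
Multiply this by $\eta$, and add \eqref{eq:state}, $\lambda_W$ times \eqref{eq:critic}, and \eqref{eq:split} at $(V,I_V,V_W)$. By the Cauchy--Schwarz inequality, the terms in $e_u$ total at most $\Xi_u+\Delta_{\rm hist}$. Now \eqref{eq:trigger} gives the claim.
\end{proof}

The restriction $t\ge T$ places the whole window on the closed-loop trajectory, which the proof in \cite{Source} also uses. The residual obtained there has the form \eqref{eq:oldres}, with $S_W$ replaced by the larger quantity $T+\sup\int V_W^\mu+\sup\int V_W^\nu$.

Proposition~\ref{prop:old} holds for any constants that make \eqref{eq:critic} valid. The particular critic constants of \cite{Source} result if \eqref{eq:scalar} is replaced by the estimate used there,
\begin{align*}
z\operatorname{sig}^\gamma(z-\varepsilon)
&\ge\tfrac12|z-\varepsilon|^{\gamma+1}-c_\gamma|\varepsilon|^{\gamma+1}\\
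&\ge|z/2|^{\gamma+1}-(c_\gamma+\tfrac12)|\varepsilon|^{\gamma+1},
\end{align*}
where $c_\gamma:=\max_{s\ge0}(s^\gamma-s^{\gamma+1}/2)$. The first line is applied to the current sample and the second to the recorded samples.

\section{Conclusion}

This paper reproved the practical fixed-time stability theorem of \cite{Source} for solutions in the compact operating set, under the original excitation and residual assumptions. The moving window enters only through $I_V\le TV_\Omega$ and $\dot I_V\le V$, and the gains only through one inequality between leading coefficients. The resulting residual is independent of the trajectory. The same state and critic estimates also give a residual set that vanishes with the approximation errors and triggering tolerances.

\begin{thebibliography}{11}

\bibitem{Polyakov}
A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8, pp.~2106--2110, 2012.

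\bibitem{Jiang}
B.~Jiang, Q.~Hu, and M.~I. Friswell, ``Fixed-time attitude control for rigid spacecraft with actuator saturation and faults,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~24, no.~5, pp.~1892--1898, 2016.

\bibitem{Tabuada}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

\bibitem{Modares}
H.~Modares, F.~L. Lewis, and M.-B. Naghibi-Sistani, ``Integral reinforcement learning and experience replay for adaptive optimal control of partially-unknown constrained-input continuous-time systems,'' \emph{Automatica}, vol.~50, no.~1, pp.~193--202, 2014.

\bibitem{Kokolakis}
N.-M.~T. Kokolakis, K.~G. Vamvoudakis, and W.~M. Haddad, ``Predefined-time reinforcement learning for optimal feedback control,'' \emph{Automatica}, vol.~179, 112421, 2025.

\bibitem{Source}
T.~D. Vu, M.~N. Bach, and M.~Doan, ``Event-triggered practical fixed-time integral reinforcement learning for unknown nonlinear systems,'' arXiv:2610.00800, 2026.

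\bibitem{VuFixed}
T.~D. Vu, ``Fixed-time integral reinforcement learning for unknown nonlinear systems via inverse-optimal design,'' arXiv:2611.41568, 2026.

\bibitem{VuSafe}
T.~D. Vu, ``Safety-critical Koopman-MPC-initialized practical fixed-time integral reinforcement learning for unknown nonlinear systems,'' arXiv:2611.41546, 2026.

\bibitem{VuMAS}
T.~D. Vu and M.~Doan, ``Inverse-optimal fixed-time integral reinforcement learning for unknown nonlinear leader-follower multi-agent systems,'' arXiv:2611.14927, 2026.

\bibitem{VuDoan}
T.~D. Vu and M.~Doan, ``Predefined-time resilient integral reinforcement learning for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A fully data-driven approach,'' arXiv:2609.11815, 2026.

\bibitem{Nagy}
B.~Sz.-Nagy, ``\"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung,'' \emph{Acta Sci. Math. (Szeged)}, vol.~10, pp.~64--74, 1941.

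\end{thebibliography}

\end{document}
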